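# Understanding and removing the logarithm in Bayesian learning of halfspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian learns a halfspace by drawing one from the posterior, taking the posterior vote, or using the posterior mean. Since the work of Haussler, Kearns and Schapire, the posterior draw has been known to have error $O(d/n)$ on average over a target drawn from the prior. For a fixed target and arbitrary inputs, the available guarantee has been $O(d\log(n/d)/n)$. We prove that under any log-concave prior with full support, all three rules attain the optimal PAC rate $O((d+\log(1/\alpha))/n)$ at confidence $1-\alpha$. The proof rests on a sharp inequality: on every dataset with positive evidence, the leave-one-out predictive error probabilities sum to at most $2d$. The guarantee extends to approximate posteriors, and it can fail for priors that are not log-concave.

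## 1 Introduction

Noise-free linear classification is one of the oldest test cases for Bayesian learning. An observation $y=(x,\ell)$, with $x\in\mathbb R^d$ and $\ell\in\{-1,1\}$, confines the weight vector $z$ to the halfspace $C_y=\{z:\ell\langle z,x\rangle>0\}$. A prior $p(z)$ and a dataset $\mathcal D$ give the posterior

$$
p(z\mid\mathcal D)=\frac{p(z)\,\mathbf 1\{z\in K(\mathcal D)\}}{Z(\mathcal D)},\qquad K(\mathcal D)=\bigcap_{y\in\mathcal D}C_y,\qquad Z(\mathcal D)=\int_{K(\mathcal D)}p(z)\,dz. \tag{1}
$$

The *Gibbs learner* outputs one posterior draw, the *Bayes vote* predicts the more probable label, and the *Bayes point machine* outputs the posterior mean [13, 14, 19]. If $\mathcal D$ consists of $n$ independent observations from $P$, the quantity of interest is

$$
\operatorname{err}(z)=P\{y:z\notin C_y\}. \tag{2}
$$

Haussler, Kearns and Schapire [13] bounded the expected Gibbs error by $2d/(n+1)$, assuming that the target is itself drawn from the prior. Without that assumption, the best distribution-free guarantee we know of is the one shared by all consistent classifiers, $O((d\log(n/d)+\log(1/\alpha))/n)$ [4]. The lower bound for arbitrary learners is $\Omega((d+\log(1/\alpha))/n)$ [4, 9]. This gap was closed for the support vector machine in 2020 [5]. To our knowledge it has remained open for the three Bayesian rules, even under a standard Gaussian prior.

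To see where the logarithm comes from, spread $N$ equally likely inputs around a circle and label them all positive. A line can cut off any one of them, and some input stays unseen until $n\approx N\log N$. A prior that favors these lines gives Gibbs error of order $1/N\approx(\log n)/n$. This suggests two questions. Can an unfavorable input distribution make a Gaussian prior behave in the same way? If not, how accurately must the posterior be computed to avoid the logarithm?

We approach both through an idea of Agrawal and Domke [2], who studied the noise in Monte Carlo estimates of predictive densities. They express that noise through the change in the log-normalizer, or equivalently the movement of the posterior, when copies of the test data join the training data. For well-matched data they argue that this movement depends only on the dimension and the relative size of the test set. In model (1), their measure of movement determines the classification error.

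The first contribution (Section 2) is a finite-sample form of this dimension law for model (1). It holds for every log-concave prior and needs no Gaussian approximation.

The second contribution (Section 3) answers the first question. The bound $2d/(n+1)$ holds for every fixed target in the support of the prior, and all three rules attain the optimal high-probability rate.

The third contribution (Section 4) answers the second. An approximation within KL divergence $O(d)$ of the posterior keeps the optimal rate. Section 5 treats general convex constraints and shows that an assumption on the prior is needed.

## 2 Analysis of the predictive probability

Until Section 5, the prior is $p(z)=e^{-U(z)}$, a probability density with $U:\mathbb R^d\to(-\infty,\infty]$ convex. Each $C_y$ is an open or closed halfspace, whose boundary need not contain the origin. Datasets are multisets, and $\mathcal D$ is *feasible* if $Z(\mathcal D)>0$. Write $V=\log Z$ and

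$$
\operatorname{PPD}(\mathcal D^*\mid\mathcal D)=Z(\mathcal D+\mathcal D^*)/Z(\mathcal D).
$$

Theorem 1 of [2] states that the one-sample Monte Carlo estimate of the PPD has signal-to-noise ratio $\operatorname{SNR}=(e^{2\delta}-1)^{-1/2}$, where

$$
\delta=\frac{V(\mathcal D)+V(\mathcal D+2\mathcal D^*)}{2}-V(\mathcal D+\mathcal D^*).
$$

In model (1), a second copy of $\mathcal D^*$ changes nothing. Hence

$$
2\delta=\operatorname{KL}\big(p(z\mid\mathcal D+\mathcal D^*)\,\Vert\,p(z\mid\mathcal D)\big),\qquad 1-\operatorname{PPD}=1-e^{-2\delta}=\frac1{1+\operatorname{SNR}^2}. \tag{3}
$$

For a single test point, $1-\operatorname{PPD}$ is the probability that the Gibbs learner misclassifies it. The first theorem bounds the total of these probabilities when each observation is held out in turn.

**Theorem 1.** *For every log-concave prior and every feasible dataset $\mathcal D=\{y_1,\dots,y_n\}$,*

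$$
\sum_{i=1}^n\big(1-\operatorname{PPD}(y_i\mid\mathcal D-y_i)\big)\le 2d. \tag{4}
$$

The proof is in Appendix B. The idea is to dilate $K(\mathcal D)$ about the posterior mean. Its prior mass grows at relative rate at most $d$. A one-dimensional calculation shows that the $i$th face contributes at least half of the $i$th term of (4) to this rate.

Removing observations one after another gives a bound for larger test sets (Appendix C).

**Corollary 2.** *Split a feasible dataset uniformly at random into $\mathcal D$ and $\mathcal D^*$ of fixed sizes $m\ge2d$ and $k$. Then*

$$
\mathbb E\operatorname{PPD}(\mathcal D^*\mid\mathcal D)\ \ge\ \binom m{2d}\Big/\binom{m+k}{2d}\ \ge\ \Big(1+\frac{k}{m-2d+1}\Big)^{-2d}. \tag{5}
$$

In terms of (3), this says $-\frac12\log\mathbb Ee^{-2\delta}\le d\log(1+k/(m-2d+1))$. The dependence is linear in the dimension and logarithmic in the relative test size, as in the approximation for smooth models in [2, Proposition 2]. Neither the location nor the scale of the prior appears.

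> **Example.** Take the uniform prior on $[-R,R]^d$ with $R>1$, and the $2d$ constraints $\pm z_j\le1$. Dropping one constraint lengthens a side of the cube from $2$ to $R+1$. The sum in (4) equals $2d\,(1-2/(R+1))$, which tends to $2d$. So the constant in Theorem 1 cannot be improved.

### 2.1 Analysis with a Gaussian prior

For the standard Gaussian prior, the dimension can be replaced by a quantity that the Bayes point machine already computes.

**Proposition 3.** *Let the prior be $\mathcal N(0,I)$, let every halfspace have the origin on its boundary, and let $c$ be the posterior mean for a feasible $\mathcal D$. Then the sum in (4) is at most $2\|c\|^2$, and $\|c\|^2\le\min\{d,-2V(\mathcal D)\}$.*

The proof is at the end of Appendix B. Here $2\|c\|^2$ plays the role that the number of support vectors plays in the leave-one-out bound for the support vector machine.

## 3 Learning with exact inference

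Assume that $\{(y,z):z\in C_y\}$ is measurable. Call $P$ *feasible* if every finite i.i.d. sample from it is almost surely feasible. In classification, this holds whenever some $z^\star$ in the support of the prior has $\ell\langle z^\star,x\rangle>0$ almost surely, because $K(\mathcal D)$ is then an open neighborhood of $z^\star$. No margin is required, and an intercept can be included as an extra coordinate.

**Theorem 4.** *Let the prior be log-concave and $P$ feasible. Let $\mathcal D\sim P^n$ with $n>2d$, and let $z\sim p(z\mid\mathcal D)$. For $\alpha\in(0,1)$ put*

$$
\varepsilon_n(\alpha)=\frac{3d+2\log(1/\alpha)}{n-2d}.
$$

1. *The expected error satisfies $\mathbb E\operatorname{err}(z)\le 2d/(n+1)$.*
2. *For every integer $0\le k\le n-2d$,*
$$
\mathbb E\big[(1-\operatorname{err}(z))^{-k}\big]\le\binom n{2d}\Big/\binom{n-k}{2d}. \tag{6}
$$
3. *With probability at least $1-\alpha$ over $(\mathcal D,z)$, $\operatorname{err}(z)\le\varepsilon_n(\alpha)$.*
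4. *With probability at least $1-\alpha$ over $\mathcal D$, the Bayes vote has error at most $2\varepsilon_n(\alpha)$, and the posterior mean has error at most $e\,\varepsilon_n(\alpha)$.*

Appendix D gives the proof. For a prior with full support, parts 3 and 4 match the lower bound of [4, 9] up to a universal constant. This covers the uniform prior on the unit sphere, since it induces the same classifiers as $\mathcal N(0,I)$.

Part 1 follows from Theorem 1 by symmetry. The tail bounds need more, because an optimal leave-one-out bound does not in general give an optimal PAC bound [1]. We condition on the output $z$ and apply Corollary 2 to data drawn from the observations that $z$ classifies correctly. This compares the densities of the output after $n$ and after $n-k$ observations.

The right side of (6) equals $\mathbb E(1-B)^{-k}$ for $B\sim\operatorname{Beta}(2d,n-2d+1)$. That is the error law of a nondegenerate random convex program with exactly $2d$ support constraints [6]. The posterior satisfies the same moment bounds, although it may depend on all $n$ observations.

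## 4 Learning with approximate inference

The posterior is usually replaced by an approximation $q$. The next result charges for this through the divergence that variational inference minimizes.

**Theorem 5.** *In the setting of Theorem 4, with probability at least $1-\alpha$ over $\mathcal D$, every density $q$ satisfies*

$$
\mathbb E_{z\sim q}\operatorname{err}(z)\le\varepsilon_n(\alpha)+\frac{2\operatorname{KL}\big(q\,\Vert\,p(z\mid\mathcal D)\big)}{n-2d}. \tag{7}
$$

*The vote of $q$ has error at most twice this bound. If $q$ is log-concave, its mean has error at most $e$ times this bound.*

The divergence in (7) is measured from the posterior, whereas the standard PAC-Bayes bound measures it from the prior. Since (7) holds for all $q$ at once, it also controls individual classifiers.

**Corollary 6.** *Let $c$ be the posterior mean. On the event of Theorem 5, for every $\tau\in(0,1]$ and every $w\in K(\mathcal D)$ with $U(w)\le\mathbb E_{p(z\mid\mathcal D)}U(z)$,*

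$$
\operatorname{err}\big((1-\tau)w+\tau c\big)\le e\Big(\varepsilon_n(\alpha)+\frac{2d\log(1/\tau)}{n-2d}\Big). \tag{8}
$$

Both results are proved in Appendix E. For a uniform prior on a convex body, every consistent $w$ in the body qualifies. In the setting of Proposition 3, the condition is $\|w\|^2\le d$, which can be arranged by rescaling. Thus any consistent classifier, however it was chosen, attains the optimal rate once it is moved halfway toward the Bayes point.

## 5 Other models

### 5.1 Convex constraints

Say that a constraint has *rank at most $r$* if $C_y=\{z:A_yz\in S_y\}$, where $S_y$ is convex and $A_y$ is a linear map of rank at most $r$. Every convex constraint has rank at most $d$. An example in linear classification with $L$ classes gives a constraint of rank at most $L-1$.

**Theorem 7.** *Let the prior be log-concave and let all constraints have rank at most $r$, where $r\ge1$. There is an integer $s\le Cd\sqrt{\log(r+1)}$, with $C$ universal, such that Theorems 1, 4 and 5 and Corollaries 2 and 6 hold with $s$ in place of $2d$ and $3s/2$ in place of $3d$.*

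See Appendix F for the proof.

### 5.2 Priors that are not log-concave

The circle example extends to every dimension $d\ge3$. It shows that full support alone does not remove the logarithm.

**Proposition 8.** *For all $n\ge d\ge3$, there are an everywhere positive prior density on $\mathbb R^d$ and a feasible linear classification problem for which the Gibbs learner has*

$$
\mathbb E\operatorname{err}(z)\ge\frac{d\log(3n/d)}{100\,n}.
$$

The construction, in which the prior depends on $n$, is in Appendix G.

## 6 Discussion

**Conclusions.** Under a log-concave prior, the dimension bounds the total influence of the observations on the posterior. As a result, the Gibbs learner, the Bayes vote and the Bayes point machine are optimal PAC learners of halfspaces. The prior needs to contain the target in its support, but it need not describe the target well.

**Limitations.** All results concern noise-free observations. The constant $2d$ is sharp in Theorem 1, but we do not claim that the constants in Theorem 4 are sharp. The support vector machine has the smaller expected-error bound $d/(n+1)$. The factor $\sqrt{\log(r+1)}$ in Theorem 7 enters only through the Kannan–Lovász–Simonovits isoperimetric constant, and a dimension-free bound on that constant removes it.

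**Related Works.** The closest results are the prior-averaged bound of Haussler, Kearns and Schapire [13] and the optimal bound for support vector machines of Bousquet, Hanneke, Moran and Zhivotovskiy [5]. Appendix A discusses these and identifies the techniques we borrow.

## A Related Works

Haussler, Kearns and Schapire [13] allow any class of finite VC dimension and any prior. Their $O(d/n)$ bound averages over the target. Theorem 4 removes that average for halfspaces and log-concave priors. Opper and Haussler [19] and Amari [3] obtain learning curves of order $d/n$ asymptotically, under assumptions on the input distribution.

McAllester [18] bounds the Gibbs error for a fixed target in terms of $-V(\mathcal D)/n$. Herbrich, Graepel and Campbell [14] use bounds of this kind to motivate the Bayes point machine. However, $-V(\mathcal D)$ has no bound in terms of $d$ and $n$ alone. The change-of-measure step in Theorem 5 is standard in this literature, and Catoni [7] developed localized reference measures as a way to remove logarithms.

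Hanneke [12] and Larsen [16] attain the optimal PAC rate by voting over classifiers trained on subsamples. Bousquet et al. [5] attain it for stable compression schemes, which include the support vector machine. Those arguments do not apply to the posterior, which can change upon the removal of any one of the $n$ observations.

Several of our steps have classical antecedents. For a uniform prior, Lemma 9 reduces to the decomposition of a polytope into cones over its facets. Bounding violations by comparing a sample with a subsample goes back to Clarkson and Shor [8]. Related moment arguments for optimization problems appear in [6, 10]. Comparing the posterior mean with the posterior through Grünbaum's inequality is an idea of Gilad-Bachrach, Navot and Tishby [11].

## B Proof for Theorem 1

We use the following standard facts about log-concave probability densities; see [17, Section 5].

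- **(F1)** They are bounded and decay at least exponentially. Log-concavity is preserved by surjective affine maps and by conditioning on convex sets of positive mass.
- **(F2)** Every halfspace containing the mean has probability at least $1/e$.
- **(F3)** A one-dimensional log-concave density with variance $\sigma^2$ is at most $1/\sigma$.

Fix a feasible $\mathcal D$, and write $C_i=C_{y_i}$ and $K=K(\mathcal D)$. Let $\mu$ be the prior measure, $\pi$ the posterior, and $\nu_i$ the posterior given $\mathcal D-y_i$. Then

$$
\nu_i(C_i)=\operatorname{PPD}(y_i\mid\mathcal D-y_i),\qquad \pi=\nu_i(\,\cdot\mid C_i).
$$

The mean $c$ of $\pi$ lies in the interior of the convex set $K\cap\{U<\infty\}$. For $t>0$ and a set $C$, write $C^t=c+(1+t)(C-c)$. If $C$ is convex and contains $c$, then $C\subseteq C^t$. Define

$$
h_i=\liminf_{t\downarrow0}\frac{\nu_i(C_i^t\setminus C_i)}{t\,\nu_i(C_i)}.
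$$

**Lemma 9.** *For arbitrary convex sets $C_1,\dots,C_n$,*

$$
\sum_{i=1}^nh_i\ \le\ \liminf_{t\downarrow0}\frac{\mu(K^t)-\mu(K)}{t\,\mu(K)}\ \le\ d. \tag{9}
$$

*Proof.* Let $E_i=K(\mathcal D-y_i)\cap(C_i^t\setminus C_i)$. A point of $E_i$ violates constraint $i$ and no other, so the sets $E_i$ are disjoint. They lie in $K^t\setminus K$, because $K^t=\bigcap_jC_j^t$. Moreover,

$$
\frac{\mu(E_i)}{\mu(K)}=\frac{\nu_i(C_i^t\setminus C_i)}{\nu_i(C_i)}.
$$

Summing over $i$ and letting $t\downarrow0$ gives the first inequality.

For the second, write $z=\frac1{1+t}(z+t(z-c))+\frac t{1+t}c$. Convexity gives

$$
U(z+t(z-c))\ge(1+t)U(z)-tU(c).
$$

A change of variables then yields

$$
\mu(K^t)=(1+t)^d\int_Ke^{-U(z+t(z-c))}\,dz\le\mu(K)\,(1+t)^d\,\mathbb E_\pi e^{-t(U(z)-U(c))}.
$$

By (F1), $U$ is bounded below and is $\pi$-integrable. Dominated convergence shows that the factor multiplying $\mu(K)$, which equals $1$ at $t=0$, has right derivative $d-(\mathbb E_\pi U-U(c))$ there. This is at most $d$ by Jensen's inequality. ∎

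**Lemma 10.** *Let $T$ have a log-concave density $g$ and distribution function $G$. If $0<G(b)<1$, then*

$$
\frac{g(b)}{G(b)}\,\mathbb E[b-T\mid T\le b]\ \ge\ \frac{1-G(b)}2.
$$

*Proof.* On the set where $g>0$, the ratio

$$
\frac{1-G(u)}{g(u)}=\int_0^\infty\frac{g(u+v)}{g(u)}\,dv
$$

is nonincreasing in $u$, by log-concavity. For $u\le b$ it follows that

$$
g(u)\le\frac{g(u)}{1-G(u)}\le\frac{g(b)}{1-G(b)}.
$$

So, conditionally on $T\le b$, the nonnegative variable $b-T$ has density at most $M=g(b)/[G(b)(1-G(b))]$. Its mean is therefore at least $\int_0^{1/M}(1-Mv)\,dv=1/(2M)$. Rearranging gives the claim. ∎

*Proof of Theorem 1.* We show that

$$
1-\nu_i(C_i)\le2h_i\quad\text{for every }i. \tag{10}
$$

This is trivial if $\nu_i(C_i)=1$, so assume otherwise. Up to a null set, $C_i=\{z:\langle a,z\rangle\le b\}$ with $a\ne0$. Under $\nu_i$, the variable $T=\langle a,z\rangle$ has a log-concave density $g$, with

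$$
G(b)=\nu_i(C_i)\in(0,1),\qquad \mathbb E[T\mid T\le b]=\langle a,c\rangle.
$$

The set $C_i^t$ is the parallel halfspace with threshold $b+t(b-\langle a,c\rangle)$. The point $b$ is interior to the support of $g$, so $g$ is continuous there. Hence

$$
h_i=\frac{g(b)}{G(b)}\,\big(b-\langle a,c\rangle\big).
$$

Lemma 10 gives (10). Summing (10) and applying Lemma 9 gives (4). ∎

*Proof of Proposition 3.* Here $K$ is a cone, so $K^t=K-tc$. For the Gaussian prior,

$$
\mu(K^t)/\mu(K)=\mathbb E_\pi\exp\big(t\langle c,z\rangle-t^2\|c\|^2/2\big).
$$

The derivative at $t=0$ is $\|c\|^2$. By (10) and the first inequality of (9), the sum in (4) is at most $2\|c\|^2$.

Conditioning a standard Gaussian on a cone leaves the law of its norm unchanged. Thus $\|c\|^2\le\mathbb E_\pi\|z\|^2=d$. Finally, Jensen's inequality gives

$$
e^{\|c\|^2}\le\mathbb E_\pi e^{\langle c,z\rangle}\le\frac{\mathbb E_\mu e^{\langle c,z\rangle}}{Z(\mathcal D)}=e^{\|c\|^2/2-V(\mathcal D)},
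$$

so $\|c\|^2\le-2V(\mathcal D)$. ∎

## C Proof for Corollary 2

In Appendices C–E, write $s=2d$. The only properties of the constraints used there are their convexity and the bound $s$ on the sum in (4) for every feasible dataset.

*Proof.* Start from the full dataset $\mathcal D_{m+k}$, and obtain $\mathcal D_{j-1}$ from $\mathcal D_j$ by deleting a uniformly random observation. All these datasets are feasible, and $\mathcal D_m$ has the law of the training part of the split. By Theorem 1,

$$
\mathbb E\Big[\frac1{Z(\mathcal D_{j-1})}\,\Big|\,\mathcal D_j\Big]=\frac1{Z(\mathcal D_j)}\cdot\frac1j\sum_{y\in\mathcal D_j}\operatorname{PPD}(y\mid\mathcal D_j-y)\ \ge\ \frac{1-s/j}{Z(\mathcal D_j)}.
$$

The factors $1-s/j$ are positive for $j>m\ge s$. Iterating gives

$$
\mathbb E\frac1{Z(\mathcal D_m)}\ \ge\ \frac1{Z(\mathcal D_{m+k})}\prod_{j=m+1}^{m+k}\frac{j-s}j\ =\ \frac{\binom ms}{\binom{m+k}s}\cdot\frac1{Z(\mathcal D_{m+k})}. \tag{11}
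$$

Multiplying by $Z(\mathcal D_{m+k})$ gives the first inequality in (5). The second follows from

$$
\binom{m+k}s\Big/\binom ms=\prod_{i=0}^{s-1}\Big(1+\frac k{m-i}\Big).\qquad∎
$$

## D Proof for Theorem 4

Let $f_n$ be the marginal density of the Gibbs output after $n$ observations:

$$
f_n(z)=p(z)\,\mathbb E_{\mathcal D\sim P^n}\Big[\frac{\mathbf 1\{z\in K(\mathcal D)\}}{Z(\mathcal D)}\Big].
$$

It integrates to one because $P$ is feasible. For $n\ge1$, it vanishes wherever $\operatorname{err}(z)=1$.

**Lemma 11.** *For $0\le k\le n-s$ and every $z$ with $\operatorname{err}(z)<1$,*

$$
(1-\operatorname{err}(z))^{-k}f_n(z)\le\frac{\binom ns}{\binom{n-k}s}\,f_{n-k}(z).
$$

*Proof.* Let $P_z$ be $P$ conditioned on $\{y:z\in C_y\}$. Then

$$
f_j(z)=p(z)\,(1-\operatorname{err}(z))^j\,a_j(z),\qquad a_j(z)=\mathbb E_{\mathcal D\sim P_z^j}\frac1{Z(\mathcal D)}. \tag{12}
$$

Since $P_z^n\ll P^n$, a sample from $P_z^n$ is almost surely feasible. Apply (11) to this sample with $m=n-k$, and take expectations. A uniformly chosen subsample of size $n-k$ has law $P_z^{n-k}$, so

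$$
a_{n-k}(z)\ge\frac{\binom{n-k}s}{\binom ns}\,a_n(z).
$$

This holds in $[0,\infty]$. Substituting it into (12) proves the lemma. ∎

**Lemma 12.** *For any density $q$, the vote of $q$ has error at most $2\,\mathbb E_q\operatorname{err}(z)$. If $q$ is log-concave with mean $c_q$, then $\operatorname{err}(c_q)\le e\,\mathbb E_q\operatorname{err}(z)$.*

*Proof.* By Fubini's theorem, $\mathbb E_q\operatorname{err}(z)=\mathbb E_{y\sim P}[1-q(C_y)]$. If the vote errs or ties on $y$, then $1-q(C_y)\ge1/2$. If $c_q\notin C_y$, then the convex set $C_y$ lies on one side of a hyperplane through $c_q$, and (F2) gives $1-q(C_y)\ge1/e$. Markov's inequality in $y$ proves both claims. ∎

*Proof of Theorem 4.* For part 1, let $\mathcal D'\sim P^{n+1}$. By exchangeability and Theorem 1,

$$
\mathbb E\operatorname{err}(z)=\frac1{n+1}\,\mathbb E\sum_{y\in\mathcal D'}\big(1-\operatorname{PPD}(y\mid\mathcal D'-y)\big)\le\frac s{n+1}.
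$$

Part 2 follows by integrating Lemma 11 over $\{z:\operatorname{err}(z)<1\}$.

For the remaining parts, take $k=\lceil(n-s)/2\rceil$, so that $1\le k\le n-s$. For $0\le i<s$ we have $n-i\ge n-s+1\ge2k$. Since $e^u\le(1-u)^{-1}$ on $[0,1)$, part 2 gives

$$
\mathbb E\,e^{k\operatorname{err}(z)}\le\prod_{i=0}^{s-1}\frac{n-i}{n-i-k}\le2^s. \tag{13}
$$

Also, because $2\log2<3/2$,

$$
\frac{\log(2^s/\alpha)}k\le\frac{3s/2+2\log(1/\alpha)}{n-s}=\varepsilon_n(\alpha). \tag{14}
$$

Markov's inequality applied to (13) now proves part 3.

Applying Markov's inequality to the conditional expectation instead shows that, with probability at least $1-\alpha$ over $\mathcal D$,

$$
\mathbb E_{p(z\mid\mathcal D)}\,e^{k\operatorname{err}(z)}\le2^s/\alpha. \tag{15}
$$

On this event, Jensen's inequality and (14) give $\mathbb E_{p(z\mid\mathcal D)}\operatorname{err}(z)\le\varepsilon_n(\alpha)$. The posterior is log-concave, so Lemma 12 proves part 4. ∎

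## E Proof for Theorem 5 and Corollary 6

*Proof of Theorem 5.* Work on the event (15), with the same $k$, and let $\pi$ be the posterior. For every $q$, the Donsker–Varadhan inequality gives

$$
k\,\mathbb E_q\operatorname{err}(z)\le\operatorname{KL}(q\Vert\pi)+\log\mathbb E_\pi e^{k\operatorname{err}(z)}\le\operatorname{KL}(q\Vert\pi)+\log(2^s/\alpha).
$$

Divide by $k\ge(n-s)/2$ and use (14) to obtain (7). The remaining claims follow from Lemma 12. ∎

*Proof of Corollary 6.* Let $q$ be the density of $z'=(1-\tau)w+\tau z$, where $z\sim\pi$. It is log-concave and has mean $(1-\tau)w+\tau c$. By convexity $z'\in K(\mathcal D)$, and $q(z')=\tau^{-d}\pi(z)$. Therefore

$$
\begin{aligned}
\operatorname{KL}(q\Vert\pi)&=d\log(1/\tau)+\mathbb E_\pi[U(z')-U(z)]\\
&\le d\log(1/\tau)+(1-\tau)\big(U(w)-\mathbb E_\pi U\big)\\
&\le d\log(1/\tau).
\end{aligned}
$$

The last statement of Theorem 5 gives (8). ∎

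## F Proof for Theorem 7

We use Klartag's isoperimetric theorem [15] in the following form. There are constants $1\le\psi_r\le C_0\sqrt{\log(r+1)}$, with $C_0$ universal, such that every log-concave density $\nu$ in dimension at most $r$ and every convex set $S$ satisfy

$$
\liminf_{t\downarrow0}\frac{\nu((S+t\mathbb B)\setminus S)}t\ \ge\ \frac{\min\{\nu(S),1-\nu(S)\}}{\psi_r\,\|\operatorname{Cov}\nu\|_{\mathrm{op}}^{1/2}}. \tag{16}
$$

Here $\mathbb B$ is the open Euclidean unit ball.

**Lemma 13.** *In the notation of Appendix B, if $C_i$ has rank at most $r$, then $1-\nu_i(C_i)\le44\,\psi_r\,h_i$.*

*Proof.* Put $\eta=1-\nu_i(C_i)$ and assume $\eta>0$. Write $C_i=\{z:Az\in S\}$, regarding $A$ as a map onto its range. Let $\nu$ be the image of $\nu_i$ under $A$. It is log-concave, and $\nu(\cdot\mid S)$ has mean $Ac$. After an affine change of coordinates, $\nu(\cdot\mid S)$ has mean zero and identity covariance. Then

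$$
\nu(S)=1-\eta,\qquad h_i=\liminf_{t\downarrow0}\frac{\nu((1+t)S\setminus S)}{t\,\nu(S)}.
$$

*Step 1: $S$ contains $\frac12\mathbb B$.* Suppose that $\langle u,v\rangle\le b$ for all $v\in S$, where $u$ is a unit vector. Under $\nu(\cdot\mid S)$, the variable $b-\langle u,v\rangle$ is nonnegative and has mean $b$. Its density is at most $1$ by (F3), so $b\ge1/2$. Separation gives $\frac12\mathbb B\subseteq S$. By convexity,

$$
(1+t)S=S+tS\supseteq S+\tfrac t2\mathbb B.
$$

*Step 2: restricting $\nu$.* If $\nu(S)\ge1/2$, let $\nu'=\nu$. Otherwise, choose $\lambda>1$ with $\nu(\lambda S)=2\nu(S)$, and let $\nu'=\nu(\cdot\mid\lambda S)$. Such a $\lambda$ exists because $\nu(\lambda S)$ is continuous in $\lambda$ and tends to one. In both cases $\nu'$ is log-concave, and

$$
\nu'(\cdot\mid S)=\nu(\cdot\mid S),\qquad \nu'(S)\ge\tfrac12,\qquad 1-\nu'(S)\ge\tfrac\eta2.
$$

For each unit vector $u$, Chebyshev's inequality under $\nu(\cdot\mid S)$ gives $\nu'\{|\langle u,v\rangle|\le2\}\ge\frac12\cdot\frac34$. By (F3), this probability is at most $4/\sigma$, where $\sigma^2$ is the variance of $\langle u,v\rangle$ under $\nu'$. Hence $\|\operatorname{Cov}\nu'\|_{\mathrm{op}}^{1/2}\le32/3<11$.

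*Step 3: isoperimetry.* The first two steps give

$$
\frac{\nu((1+t)S\setminus S)}{\nu(S)}\ \ge\ \frac{\nu'((1+t)S\setminus S)}{\nu'(S)}\ \ge\ \nu'\big((S+\tfrac t2\mathbb B)\setminus S\big).
$$

Applying (16) to $\nu'$ yields $h_i\ge\frac12\cdot\frac{\eta/2}{11\psi_r}=\frac{\eta}{44\psi_r}$. ∎

*Proof of Theorem 7.* By Lemmas 9 and 13, the sum in (4) is at most $s=\lceil44\psi_rd\rceil$ on every feasible dataset. Appendices C–E apply with this $s$. The replacement in the numerator of (8) is valid because $s\ge2d$. ∎

## G Proof for Proposition 8

*Proof.* Let $m=\lfloor d/3\rfloor$, $u=n/m\ge3$ and $N=\lceil4u/\log u\rceil$. Using $\log u\le\sqrt u$ and $u/\log u\ge e$, we get

$$
N\log N\ge2u,\qquad 3\le N\le5u/\log u.
$$

*The data.* Divide $3m$ of the coordinates into $m$ blocks of three, and put

$$
v_j=\big(\cos(2\pi j/N),\ \sin(2\pi j/N),\ 1\big),\qquad j=1,\dots,N.
$$

An input is a uniformly chosen $v_j$, placed in a uniformly chosen block, with zeros elsewhere. All labels are $+1$. The vector equal to $(0,0,1)$ in every block classifies every input correctly.

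*The prior.* Define

$$
O_j=\{w\in\mathbb R^3:\langle w,v_j\rangle<0,\ \langle w,v_l\rangle>0\text{ for all }l\ne j\}.
$$

This set is open. It contains $(-\cos(2\pi j/N),-\sin(2\pi j/N),\rho)$ whenever $\cos(2\pi/N)<\rho<1$. Let $\gamma$ be the standard Gaussian on $\mathbb R^3$. Give the blocks independent priors

$$
\frac1{N+1}\Big(\gamma+\sum_{j=1}^N\gamma(\cdot\mid O_j)\Big),
$$

and give any remaining coordinates independent standard Gaussian priors. The resulting density is everywhere positive, and the posterior factorizes over the blocks.

*Unseen inputs.* Fix a block, and let $M$ be the number of its inputs that are absent from the sample. Then

$$
\mathbb EM=N\Big(1-\frac1{mN}\Big)^n\ge Ne^{-n/(mN-1)}\ge Ne^{-2u/N}\ge1.
$$

The inequality $1-2/(mN)\le(1-1/(mN))^2$ gives $\mathbb EM^2\le\mathbb EM+(\mathbb EM)^2$. Hence

$$
\Pr(M\ge1)\ge\frac{(\mathbb EM)^2}{\mathbb EM^2}\ge\frac12.
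$$

*The error.* If $v_j$ is unseen in the block, then all of $O_j$ is consistent with the data, and $O_j$ has prior mass at least $1/(N+1)$. The complement of $\bigcup_lO_l$ has prior mass at most $1/(N+1)$. So, with posterior probability at least $1/2$, this block of $z$ lies in $\bigcup_lO_l$ and misclassifies one input.

Each input has probability $1/(mN)$. Summing over the $m$ blocks gives

$$
\mathbb E\operatorname{err}(z)\ge\frac1{4N}\ge\frac{m\log(n/m)}{20\,n}\ge\frac{d\log(3n/d)}{100\,n},
$$

where the last step uses $d/5\le m\le d/3$. ∎
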